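# With Two or More Outputs, Gradient Flow on Balanced Linear Networks Remembers Its Initialization Only up to a Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

For balanced linear networks with one output, Lyu and Zhu showed that gradient flow on the square loss selects the interpolator minimizing an explicit potential, built from the depth and the initialization. We determine how much of this survives with $k$ outputs, at any depth $L\ge2$. Suppose that the initialization is balanced, and that the $n$ training inputs and the $k$ rows of the initial predictor are linearly independent in $\mathbb R^d$. Gradient flow then minimizes the matrix form of the same potential, but with the initial predictor multiplied by a rotation $R\in SO(k)$.

Our main results show that, for $k\ge2$, the set of interpolators does not determine this rotation. Reweighting the examples leaves that set unchanged. Yet for almost every initial predictor and dataset, it moves the limit over a set of dimension exactly $\min\{n-1,k(k-1)/2\}$. Moreover, there is an absolute constant $c_0$ such that, for every balanced initialization of rank $k\ge2$ with $d\ge c_0k^2$, a single dataset of at most $c_0k^2$ examples realizes *every* rotation under suitable weights. The order $k^2$ is optimal.

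## 1 Introduction

An over-parameterized model fits its training data in many ways, and the optimizer chooses among them. This implicit bias is usually described by a *potential*: a function whose minimizer over the interpolating predictors is the one that training returns.

The basic deep model in which to seek such a description is the linear network

$$f(x)=W_L\cdots W_1x=\Theta x.\tag{1}$$

Lyu and Zhu [9] studied it with a scalar output $\Theta=\theta^T$ and a balanced initialization. They proved that gradient flow (GF), when it interpolates, minimizes

$$\frac{L}{L+1}\|\theta\|^{\frac{L+1}{L}}-\frac{\theta^T\theta(0)}{\|\theta(0)\|^{\frac{L-1}{L}}}.\tag{2}$$

Their rank-1 network has the same potential, with $L$ replaced by $2L-1$. They use this agreement to propose it as a proxy for standard linear networks.

A balanced network with one output automatically has layers of rank at most one. The first balanced networks of higher rank have two outputs, so we ask: *does a potential still determine the limit when the rank exceeds one, and if not, how much does it determine?*

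**Our contributions.** We test this by changing the weights of the examples in the loss. Doing so does not change the interpolators, so it cannot change the minimizers of a potential. Throughout, the initialization is balanced, and the inputs and the rows of $\Theta(0)$ are jointly linearly independent.

- GF converges to the minimizer of the matrix form of (2), with $\Theta(0)$ replaced by $R\Theta(0)$ for some $R\in SO(k)$ (Theorem 1). For one output this group is trivial.
- For almost every initial predictor and dataset, reweighting moves the limit over a set of dimension exactly $\min\{n-1,k(k-1)/2\}$. This holds even if the weights stay arbitrarily close to uniform (Theorem 2).
- If $k\ge2$ and $d\ge c_0k^2$, every balanced initialization of rank $k$ admits one dataset on which reweighting produces all of $SO(k)$ (Theorem 3). The ambiguity in Theorem 1 is therefore attained in full.

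**Organization.** Section 2 gives the setup. Section 3 introduces the rotation and treats typical data. Section 4 presents the extremal dataset, and Section 5 concludes. Proofs are in the Appendix.

### Related Works

For scalar outputs, the limit of GF on fully connected linear networks has been characterized under various conditions on the depth and initialization [3, 7, 9, 12, 16, 17]. For vector outputs, Varre et al. [15] treat two layers with a special unbalanced initialization. Kunin et al. [7] point out that the motion of the singular vectors obstructs a description of the interpolating limit.

Our Theorem 1 is a short consequence of two known conservation laws: balancedness [2, 4], and the constancy of the first layer off the span of the data, used for example in [5, 12]. The main contribution is the converse given by Theorems 2 and 3.

Earlier negative results concern norms in matrix completion [11] and regularizers for ReLU networks [14]. Li et al. [8] show that a commutation condition is needed for a reparameterized flow to be a mirror flow. That does not settle our question, because scalar-output networks have the potential (2) even though deriving it requires a change of time [3, 9].

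The rotation is a holonomy, that is, a change of frame that depends on the path. The orthogonal frames of balanced networks are described in [10], and related holonomies appear in [1, 13]. Those works study general paths, whereas here the path must be the gradient flow of one fixed regression loss.

## 2 Preliminaries and Setup

**Notations.** Matrices carry the Frobenius inner product and norm. We write $[A,B]=AB-BA$ for matrices and $a\wedge b=ab^T-ba^T$ for vectors. We set $m=L-1\ge1$ and $D=k(k-1)/2=\dim SO(k)$.

**Over-parameterized regression.** The inputs $x_i$ are the columns of $X\in\mathbb R^{d\times n}$, and the labels $y_i$ are the columns of $Y\in\mathbb R^{k\times n}$. Let $P$ be the orthogonal projector onto the complement of the span of the inputs. For example weights $w\in(0,\infty)^n$, GF is

$$\dot W_l=-\nabla_{W_l}\mathcal L_w,\qquad \mathcal L_w=\frac12\sum_{i=1}^nw_i\|\Theta x_i-y_i\|^2.$$

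This is the ordinary square loss on the rescaled examples $\sqrt{w_i}(x_i,y_i)$. The interpolation set $\{\Theta:\Theta X=Y\}$ does not depend on $w$.

**Rank-$k$ deep linear networks.** The hidden widths in (1) may be any numbers at least $k$. This includes the rank-$k$ version of the model in [9], in which each layer but the last is a product $U_lV_l^T$ of factors with $k$ columns. That model is the network (1) with $2L-1$ layers.

**Definition 1.** An initialization is *balanced* if $W_{l+1}^T(0)W_{l+1}(0)=W_l(0)W_l^T(0)$ for all $l<L$. Write $\Theta_0=\Theta(0)$. The triple $(\Theta_0,X,Y)$ is *nondegenerate* if the $d\times(n+k)$ matrix $(X\ \ \Theta_0^T)$ has rank $n+k$.

Almost every triple is nondegenerate when $d\ge n+k$.

## 3 Implicit Bias of GF for Networks with $k$ Outputs

### 3.1 The potential survives up to a rotation

Let $\Phi(\Theta)$ be obtained from $\Theta$ by replacing each singular value $\sigma$ with $\sigma^{1/L}$. Define

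$$V(\Theta;\Theta_0)=\frac{L}{L+1}\sum_j\sigma_j(\Theta)^{\frac{L+1}{L}}-\langle\Theta,\Phi(\Theta_0)\rangle.\tag{3}$$

This function is strictly convex and coercive, and it equals (2) when $k=1$. For $R\in SO(k)$, put

$$\Theta_R=\arg\min_\Theta V(\Theta;R\Theta_0)\quad\text{s.t. }\Theta X=Y.$$

**Theorem 1 (Implicit bias up to a rotation).** *Let $L\ge2$, let the initialization be balanced, and let $(\Theta_0,X,Y)$ be nondegenerate. Then $R\mapsto\Theta_R$ is a smooth embedding of $SO(k)$. For every $w$, GF converges, and*

$$\Theta(\infty)=\Theta_{R(w)}$$

*for a unique $R(w)\in SO(k)$.*

For $k=1$ this recovers Theorems 1 and 2 of [9] on nondegenerate triples.

### 3.2 The rotation depends on the weights of the examples

We first compute the rotation for small labels.

**Proposition 1.** *In Theorem 1, suppose that $\Theta_0\Theta_0^T=I$, $X^TX=I$ and $\Theta_0X=0$. Let the labels be $\varepsilon y_i$. As $\varepsilon\to0$,*

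$$R(w)=I-\frac{(L-1)^2\varepsilon^4}{8}\,H(w)+O(\varepsilon^6),$$

*where*

$$H(w)=\sum_{i<j}h\Big(\frac{w_i}{w_j}\Big)[y_iy_i^T,y_jy_j^T],\qquad h(t)=\frac{(t-1)(2t^2+3t+2)}{(t+1)(t+2)(2t+1)}.\tag{4}$$

**Effects of depth and rank.** The leading term needs depth, examples that are learned at different speeds, and labels whose outer products do not commute. The last condition cannot hold with one output. With two outputs, two examples of unequal weight suffice, provided their labels are neither parallel nor orthogonal.

The dependence on the weights is not confined to small labels or orthogonal inputs.

**Theorem 2 (Dimension of the set of limits).** *Fix $L\ge2$, $k,n\ge1$ and $d\ge n+k$, and use a balanced initialization. For every nondegenerate triple, the set $\{\Theta_{R(w)}:w\in(0,\infty)^n\}$ has Hausdorff dimension at most*

$$\min\{n-1,\ k(k-1)/2\}.$$

*For Lebesgue-almost every triple $(\Theta_0,X,Y)$, equality holds, even when $w$ is restricted to any nonempty open set.*

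## 4 Every Rotation Is Selected on a Single Dataset

Theorem 2 leaves open that the rotation is always small, or that the interpolation set determines it approximately. Neither is true.

**Theorem 3 (All rotations occur).** *There is an absolute constant $c_0$ with the following property. Let $L\ge2$, $k\ge2$ and $d\ge c_0k^2$. For every balanced initialization with $\operatorname{rank}\Theta_0=k$, there is a dataset with $n\le c_0k^2$, $X^TX=I$ and $\Theta_0X=0$ such that*

$$\{R(w):w\in(0,\infty)^n\}=SO(k).$$

*If $\Theta_0\Theta_0^T$ is a multiple of $I$, then the set of limits on this dataset is*

$$\{\,YX^T+\kappa R\,\Theta_0:\ R\in SO(k)\,\}\tag{5}$$

*for a single number $\kappa>1$.*

By Theorem 2, any nondegenerate dataset that realizes all rotations has at least $k(k-1)/2+1$ examples. The number of examples is thus optimal up to a constant factor, uniformly in the depth.

**What the network remembers.** In (5), $YX^T$ is the minimum-norm interpolator. On an input $x$ orthogonal to the training data, the prediction changes from $\Theta_0x$ to $\kappa R\Theta_0x$. With one output, such predictions keep their signs. With two outputs, some weights preserve the direction of all these predictions, while other weights reverse all of them. With three outputs, the weights can permute the outputs cyclically. Every one of these runs fits the same training data exactly.

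**Corollary 3.1 (No potential determines the limit).** *Fix an initialization as in Theorem 3. Suppose that $\Psi:\mathbb R^{k\times d}\to\mathbb R$ is such that, on every nondegenerate dataset, the limit of GF with equal weights minimizes $\Psi$ over the interpolators. Then, on the dataset of Theorem 3, every $\Theta_R$ with $R\in SO(k)$ minimizes $\Psi$ over the interpolators.*

Indeed, each $\Theta_R$ is the limit on a rescaled dataset with the same interpolation set. No continuity or convexity of $\Psi$ is needed, and $\Psi$ may depend on the depth and the initialization.

**The construction.** We divide the examples into groups with widely separated weights, so that the groups are learned one after another. The main type of group has three labels forming an equilateral triangle in an output plane. Learning it enlarges the predictor equally in both directions of the plane. It also turns the plane through an angle controlled by the three relative weights. The geometry afterwards is a scaled copy of the geometry before, so the angles add up without decaying. Combining planes gives all of $SO(k)$.

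## 5 Discussion & Conclusion

Under nondegeneracy, the potential of [9] extends to $k$ outputs with one unknown element of $SO(k)$. No description based on the depth, the initialization and the interpolation set can narrow this family in general. Rank-1 networks therefore miss an effect that is already typical at rank two: the relative speeds at which examples are learned change what is retained from the initialization.

**Limitation.** We treat gradient flow with exactly balanced initialization, and make no claim about finite steps or SGD noise. Theorem 3 uses large labels and widely separated weights, and we have not optimized $c_0$. Theorem 2 covers typical data and nearly uniform weights, but it does not bound the size of the rotation.

# Appendix

**Organization of Appendix.** Appendix A proves Theorem 1, Proposition 1 and Theorem 2. Appendix B proves Theorem 3.

## A Proofs for Section 3

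### A.1 Balanced initialization

All the flows below follow linear combinations of the gradients of the residuals $r=\Theta X-Y$. Their velocities therefore have the form

$$\dot W_l=-(W_L\cdots W_{l+1})^T\,G\,(W_{l-1}\cdots W_1)^T,\qquad GP=0.\tag{6}$$

These velocities satisfy $W_{l+1}^T\dot W_{l+1}=\dot W_lW_l^T$, so they preserve balancedness. They also preserve $B=W_1P$.

Balanced layers have the same nonzero singular values. If $\Theta_0$ has rank $k$, all layers thus have rank $k$, and the column space of $W_l$ is the row space of $W_{l+1}$. By (6), the dynamics stays within these subspaces. We may therefore assume that every hidden width is $k$.

Put $S=W_1W_1^T$ and $A=W_L\cdots W_2$. When $S\succ0$, balancedness is equivalent to

$$W_l=R_lS^{1/2}R_{l-1}^T\qquad(2\le l\le L),\tag{7}$$

where $R_1=I$ and $R_2,\dots,R_L$ are uniquely determined orthogonal matrices. With $R=R_L$, this gives

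$$A=RS^{m/2},\qquad \Theta\Theta^T=RS^LR^T,\qquad \Phi(\Theta)=RW_1.\tag{8}$$

Choose the hidden bases so that all $R_l(0)=I$. Then $W_1(0)=\Phi(\Theta_0)$, and $W_l(0)=(\Theta_0\Theta_0^T)^{1/(2L)}$ for $l\ge2$.

By (6) and (7), layer $l\ge2$ contributes $-RS^{L-l}R^TGW_1^TS^{l-2}$ to $\dot A$. Since $\dot W_1=-A^TG$, we obtain

$$A^T\dot A=\mathcal K_S(\dot W_1W_1^T),\qquad \mathcal K_S(T)=\sum_{j=0}^{m-1}S^jTS^{m-1-j}.\tag{9}$$

### A.2 Proof of Theorem 1

Let $\mathcal M$ be a submanifold of a Euclidean space that is closed as a subset, and let $r:\mathcal M\to\mathbb R^p$ be smooth with differential $J$. Call $(\mathcal M,r)$ *regular* if $JJ^T\succeq cI$ everywhere, for some $c>0$.

**Lemma 1.** *For a regular pair and positive weights, the gradient flow of $F=\frac12\sum_iw_ir_i^2$ on $\mathcal M$ converges to a zero of $r$. The loss decays exponentially, and the length of the trajectory after time $t$ is at most $(2F(t)/(c\min_iw_i))^{1/2}$. The limit is continuous in the starting point and the weights.*

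*Proof.* With $c'=c\min_iw_i$, we have $\|\nabla F\|^2\ge2c'F$. Hence $\dot F\le-2c'F$, and $-\frac{d}{dt}\sqrt F\ge\sqrt{c'/2}\,\|\nabla F\|$. This gives the length bound, global existence and convergence. The convergence is locally uniform in the starting point and the weights, which gives continuity. ∎

*Proof of Theorem 1.* By nondegeneracy, $B=\Phi(\Theta_0)P$ has rank $k$. Let $\mathcal M_B$ be the set of balanced layers with $W_1P=B$. On this set $S\succeq BB^T\succ0$, so (7) shows that it is a closed submanifold.

The gradients of the residuals are tangent to $\mathcal M_B$. For any $\Gamma\in\mathbb R^{k\times n}$, the first layer alone gives

$$\|\nabla\langle r,\Gamma\rangle\|\ge\|A^T\Gamma X^T\|\ge\sigma_{\min}(B)^m\sigma_{\min}(X)\|\Gamma\|.$$

Thus $(\mathcal M_B,r)$ is regular, and GF converges to an interpolator. The matrix $R(t)$ is continuous and starts at $I$, so $R(\infty)\in SO(k)$.

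The gradient of $V(\,\cdot\,;R\Theta_0)$ is $\Phi(\Theta)-R\Phi(\Theta_0)$. Consequently $\Theta_R$ is characterized by

$$\Theta X=Y,\qquad\Phi(\Theta)P=RB.\tag{10}$$

By (8), the limit of GF satisfies (10) with $R=R(\infty)$.

Finally, (10) shows that $\Theta_R$ has rank $k$. On matrices of rank $k$, $\Phi$ is a diffeomorphism, with inverse $Z\mapsto(ZZ^T)^{m/2}Z$. The Hessian of the convex function $V$ is therefore positive definite there. By the implicit function theorem, $\Theta_R$ is smooth in $R$. The map has the smooth left inverse $\Theta\mapsto\Phi(\Theta)B^T(BB^T)^{-1}$, so it is an embedding. ∎

### A.3 Proof of Proposition 1

We prove a more general statement, which is also needed for Theorem 3. Assume that $X^TX=I$ and $\Theta_0X=0$, and put $u_i=W_1x_i$. Initially all $u_i$ vanish.

Divide the examples into *old*, *current* and *future* ones. A *stage* is the gradient flow of the loss on the current examples, constrained to keep the old examples interpolated. It has the form (6), with

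$$G=\sum_{\rm current}w_i(\Theta x_i-y_i)x_i^T+\sum_{\rm old}\gamma_ix_i^T$$

for Lagrange multipliers $\gamma_i$. Future examples keep $u_i=0$, and old examples have $u_i=A^{-1}y_i$.

Put $Q=\sum_{\rm old}y_iy_i^T$, $M=A^TA=S^m$ and $\Xi=A^T\dot A$. The old examples contribute $-M^{-1}\Xi A^{-1}QA^{-T}$ to $\dot W_1W_1^T=\sum_i\dot u_iu_i^T$. By (9), the stage therefore obeys

$$\dot u_i=-w_iA^T(Au_i-y_i)\quad(i\text{ current}),$$

$$\mathcal K_S^{-1}(\Xi)+M^{-1}\Xi A^{-1}QA^{-T}=T,\qquad T=\sum_{\rm current}\dot u_iu_i^T.\tag{11}$$

The operator acting on $\Xi$ is positive definite. Hence (11) is a smooth, closed differential equation for $A$ and the current $u_i$.

**Lemma 2.** *In (11), let $A(0)=I$, $u_i(0)=0$ and $Q=\rho I$, where $\rho\in\{0,1\}$. Let the current labels be $\varepsilon y_i$, and set $\mu=(1/m+\rho)^{-1}$. Then the orthogonal polar factor of $A(\infty)$ is*

$$R(\infty)=I-\frac{\mu^2\varepsilon^4}{8}H(w)+O(\varepsilon^6).$$

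*The error is uniform for $w$ in a compact subset of the positive orthant. For $\rho=1$, it is also uniform in $L$.*

*Proof.* Write $O_*(\varepsilon^p)$ for $O(\varepsilon^pe^{-ct})$ with some $c>0$. Set $E=M-I$, $Z_i=y_iy_i^T$ and $f_i(t)=1-e^{-w_it}$.

**The form of $\Xi$.** In an orthonormal eigenbasis of $M$, with eigenvalues $p_a$, equation (11) reads

$$\Xi_{ab}=\mu_{ab}T_{ab},\qquad\frac1{\mu_{ab}}=\frac{p_a^{1/m}-p_b^{1/m}}{p_a-p_b}+\frac{\rho}{p_ap_b}.\tag{12}$$

The difference quotient is a derivative when $p_a=p_b$. We have $\mu_{ab}=\mu_{ba}=\mu+O(\|E\|)$. For $\rho=1$ this estimate is uniform in $m$, and $1/2\le\mu\le1$. The depth enters the rest of the proof only through (12).

**First estimates.** The residual $z_i=Au_i-\varepsilon y_i$ satisfies

$$\dot z_i=-w_iAA^Tz_i+\dot Au_i.$$

While $\|A-I\|$ and $\|u\|$ are below a small constant, $\|\dot A\|=O(\|u\|\|z\|)$. It follows that $z=O_*(\varepsilon)$, $u=O(\varepsilon)$ and $\dot A=O_*(\varepsilon^2)$. For small $\varepsilon$, these bounds therefore hold for all time.

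Now $\dot z_i+w_iz_i=O_*(\varepsilon^3)$, so

$$u_i=\varepsilon f_iy_i+\delta_i,\qquad\delta_i=O(\varepsilon^3),\qquad\dot\delta_i=O_*(\varepsilon^3).$$

In particular, $T-T^T=O_*(\varepsilon^4)$. Since $\dot M=\Xi+\Xi^T$, we also have

$$\dot E=2\mu\varepsilon^2\sum_if_i\dot f_iZ_i+O_*(\varepsilon^4),\qquad E=\mu\varepsilon^2\sum_if_i^2Z_i+O(\varepsilon^4).\tag{13}$$

**The angular velocity.** Put $\omega=R^T\dot R$. Differentiating $A=RM^{1/2}$ gives

$$\Xi-\Xi^T=2M^{1/2}\omega M^{1/2}+\Big[M^{1/2},\tfrac{d}{dt}M^{1/2}\Big].$$

The coefficients in (12) are symmetric, so $\Xi-\Xi^T=\mu(T-T^T)+O_*(\varepsilon^6)$. Hence

$$\omega=\frac\mu2(T-T^T)-\frac18[E,\dot E]+O_*(\varepsilon^6).\tag{14}$$

Thus $R=I+O(\varepsilon^4)$ throughout, and $R(\infty)=I+\int_0^\infty\omega\,dt+O(\varepsilon^8)$.

**The integral of $T-T^T$.** Expanding $\dot u_j=-w_j(Mu_j-\varepsilon M^{1/2}R^Ty_j)$ gives

$$\dot\delta_j+w_j\delta_j=-\varepsilon w_j(f_j-\tfrac12)Ey_j+O(\varepsilon^5).$$

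Moreover,

$$\dot u_j\wedge u_j=\varepsilon(f_j\dot\delta_j-\dot f_j\delta_j)\wedge y_j+O_*(\varepsilon^6),$$

$$f_j\dot\delta_j-\dot f_j\delta_j=\dot\delta_j-(1-f_j)(\dot\delta_j+w_j\delta_j).$$

Interpolation gives $\delta_j(\infty)=-\frac\varepsilon2E(\infty)y_j+O(\varepsilon^5)$. Using $(Ey_j)\wedge y_j=[E,Z_j]$, we get

$$\int_0^\infty(T-T^T)\,dt=-\frac{\varepsilon^2}{2}\Big[E(\infty),\sum_jZ_j\Big]+\varepsilon^2\sum_j\int_0^\infty\dot f_j(f_j-\tfrac12)[E,Z_j]\,dt+O(\varepsilon^6).$$

The first term is $O(\varepsilon^6)$ by (13). Substituting into (14) and using (13) again,

$$\int_0^\infty\omega\,dt=-\frac{\mu^2\varepsilon^4}{4}\sum_{i,j}[Z_i,Z_j]\int_0^\infty f_i^2(1-f_j)\dot f_j\,dt+O(\varepsilon^6).$$

The last integral equals $\frac12g(w_i/w_j)$, where $g(t)=t^2/((t+1)(t+2))$. Since $g(t)-g(1/t)=h(t)$, the lemma follows. ∎

Proposition 1 is the case $\rho=0$, with all examples current.

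### A.4 Proof of Theorem 2

**Analyticity.** We claim that the limiting layers are real-analytic in $(\Theta_0,X,Y,w)$ on the nondegenerate set. Absorb $\sqrt{w_i}$ into the residuals, and let $J$ be their Jacobian with respect to all layers. Then $\dot W=-J^Tr$ and $\dot r=-JJ^Tr$.

At a real limit point, $JJ^T\succ0$. Its Hermitian part stays uniformly positive on a complex neighborhood of that point and of the parameters. Solutions that start in a smaller complex neighborhood therefore have exponentially decaying residuals, remain in the larger neighborhood, and converge uniformly. Their limit is holomorphic in the starting point and the parameters.

The initial layers are analytic in $\Theta_0$, and so is the flow up to any finite time. Composing these maps proves the claim. In particular, $\Theta(\infty)$ and $R=A(A^TA)^{-1/2}$ are analytic.

**Upper bound.** Multiplying $w$ by a constant only changes time. The set of limits is thus a smooth image of an $(n-1)$-dimensional manifold. By Theorem 1, it also lies in a $D$-dimensional manifold. Its dimension is therefore at most $q=\min\{n-1,D\}$. The case $q=0$ is complete, so assume $q\ge1$.

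**One point where $\partial R/\partial w$ has rank $q$.** There are $D+1$ nonzero vectors in $\mathbb R^k$ whose consecutive wedge products form a basis of the skew-symmetric matrices. To see this, start with $e_1$ in dimension one and use induction. Given such a sequence in $\mathbb R^{k-1}$, extend its last vector $y$ to a basis $y,b_2,\dots,b_{k-1}$ of $\mathbb R^{k-1}$. Append

$$e_k,\quad e_k+b_2,\quad\dots,\quad e_k+b_2+\dots+b_{k-1}.$$

Modulo the earlier products, the new ones are $y\wedge e_k$ and $e_k\wedge b_j$ for $2\le j\le k-1$. They complete the basis.

Truncate or extend this sequence to $y_1,\dots,y_n$. Perturb it slightly so that consecutive inner products are nonzero. Then the matrices

$$[Z_l,Z_{l+1}]=\langle y_l,y_{l+1}\rangle\,y_l\wedge y_{l+1}$$

span a space of dimension $q$.

Use the coordinates $t_l=w_l/w_{l+1}$, and set them all equal to a large number $t$. Since $th'(t)=3/t+O(t^{-2})$,

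$$t_l\frac{\partial H}{\partial t_l}=\sum_{i\le l<j}t^{j-i}h'(t^{j-i})[Z_i,Z_j]=\frac3t\big([Z_l,Z_{l+1}]+O(1/t)\big).$$

So the differential of $H$ has rank $q$ at some point $w^0$.

In Proposition 1, $R$ is jointly analytic in $(\varepsilon,w)$, including at $\varepsilon=0$. The expansion can therefore be differentiated in $w$. For small $\varepsilon>0$, it follows that $\partial R/\partial w$ has rank $q$ at $w^0$.

**Almost every triple.** Let $\Delta(\Theta_0,X,Y,w)$ be the sum of the squares of the $q\times q$ minors of $\partial R/\partial w$. This function is analytic.

The nondegenerate triples form a connected set if $d>n+k$. If $d=n+k$, they form two components, exchanged by a reflection of the input space that leaves $R$ unchanged. In either case, $\Delta(\,\cdot\,,w^0)$ does not vanish identically on any component. It is therefore nonzero for almost every triple.

For each such triple, analyticity in $w$ shows that $\Delta\ne0$ on a dense set of weights. Every nonempty open set of weights is thus mapped onto a set of rotations containing a $q$-dimensional submanifold. The embedding in Theorem 1 transfers this to the limits. ∎

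## B Proofs for Section 4

### B.1 Separated weights produce successive stages

The next lemma is a singular perturbation argument of a standard kind; compare [6]. We include the proof because we need to control the limit at infinite time.

Let $(\mathcal M,(r_1,r_2))$ be regular, with differentials $J_1,J_2$. Let $\Pi$ be the orthogonal projector onto $\ker J_1$. Then $(\{r_1=0\},r_2)$ is also regular, because

$$\|\Pi J_2^T\xi\|^2=\min_\zeta\|J_1^T\zeta+J_2^T\xi\|^2\ge c\|\xi\|^2.\tag{15}$$

Given an ordered list of groups of residuals, we can therefore run one stage per group, each to convergence, while keeping the earlier residuals at zero. We call the result the *staged limit*. By Lemma 1, it is continuous in the starting point and the weights.

**Lemma 3.** *Fix a regular pair, an ordered partition of its residuals, compact sets of starting points and positive weights, and a tolerance. One can multiply the weights of each group by a positive constant so that the limit of ordinary gradient flow is within the tolerance of the staged limit, uniformly on these compact sets.*

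*Proof.* First take two groups. Absorb the weights into the residuals, and put $F_i=\frac12\|r_i\|^2$. Consider

$$\dot x=-K\nabla F_1-\nabla F_2,\qquad K\to\infty.$$

For uniformity, it suffices to allow the starting point and the weights to vary along convergent sequences. Choose a closed ball whose interior contains both limiting stages and their endpoints.

While $x$ is in this ball, $\frac{d}{dt}\|r_1\|\le-cK\|r_1\|+C$. Hence

$$\|r_1\|\le C(e^{-cKt}+K^{-1}),\qquad\|\dot x\|\le C(Ke^{-cKt}+1).\tag{16}$$

For fixed $\tau$, the trajectory on $[0,\tau/K]$ converges, after rescaling time, to the first stage on $[0,\tau]$. Between $\tau/K$ and $t_K=\log K/(cK)$, it moves by at most $C(e^{-c\tau}+t_K)$. Letting $K\to\infty$ and then $\tau\to\infty$, we see that $x(t_K)$ tends to the endpoint of the first stage.

After $t_K$, and until they leave the ball, the trajectories are uniformly Lipschitz by (16). They satisfy $\Pi\dot x=-\Pi\nabla F_2$. Along subsequences, they converge locally uniformly and their derivatives converge weakly. Every such limit lies in $\{r_1=0\}$ and satisfies the same equation, so it is the second stage. In particular, for each fixed $\tau$ and all large $K$, the trajectory stays in the ball until $t_K+\tau$.

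At that time $KF_1=O(1/K)$, while $F_2$ tends to the loss of the second stage at time $\tau$. That loss is exponentially small in $\tau$. The length bound in Lemma 1, applied to $KF_1+F_2$, is uniform for $K\ge1$. The rest of the trajectory is therefore arbitrarily short, which proves the case of two groups.

For more groups, apply induction on $\{r_1=0\}$, starting from the compact set of endpoints of the first stage. This fixes the multipliers of all later groups. Then treat those groups together as $r_2$, and take $K$ large. ∎

### B.2 Proof of Theorem 3

**Normalization.** Rotate the output coordinates so that $\Theta_0\Theta_0^T$ is diagonal. Multiplying every layer by $s>0$ and every label by $s^L$ only changes time, and leaves $R$ unchanged. It is therefore enough to prove the theorem for $\beta\Theta_0$, with some small $\beta>0$.

Choose orthonormal inputs in $\ker\Theta_0$. Then

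$$BB^T=\beta^{2/L}(\Theta_0\Theta_0^T)^{1/L}$$

is diagonal. We specify the labels in groups and first compute the staged limit.

**The first group.** Take $k$ examples with labels $e_1,\dots,e_k$ and equal weights. During this stage, $W_2,\dots,W_L$ stay diagonal and each current $u_i$ stays parallel to $e_i$. At its end, all $R_l=I$ and

$$S=BB^T+S^{-m}.$$

As $\beta\to0$, this endpoint converges to a balanced state with $B=0$ and $S=I$.

Let $\mathcal M'$ consist of all balanced states that fit the first group, with $B$ unrestricted. On $\mathcal M'$ we have $\Theta\Theta^T\succeq I$, so $S\succeq I$. The gradient estimate in A.2 and (15) show that $\mathcal M'$ is a closed submanifold on which the remaining residuals are regular. Its stages have the form (6), so they keep $B$ fixed and agree with the stages on $\mathcal M_B$.

By Lemma 1, the staged limit extends continuously to $\beta=0$, uniformly on compact sets of weights. We now work at $\beta=0$.

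**Composition of stages.** Between stages we have $\Theta\Theta^T=Q$, so (8) gives $A=Q^{m/(2L)}R$. Equation (11) is invariant under $(A,u_i)\mapsto(AU,U^Tu_i)$ for orthogonal $U$. A stage thus replaces $R$ by $\widehat RR$, where $\widehat R$ is the final polar factor when that stage starts from $A=Q^{m/(2L)}$.

We use two types of groups. Both keep $Q$ diagonal between stages.

1. *An axis example* is a single example whose label lies on a coordinate axis. In (11), $A$ stays diagonal, so $\widehat R=I$. This increases one diagonal entry of $Q$ by any chosen amount.

2. *A triangle* lies in a coordinate plane on which $Q=qI$. Its three labels are $\sqrt q\,\varepsilon y_i$, where $y_1,y_2,y_3$ are unit vectors at angles $0,2\pi/3,4\pi/3$. Its weights are $(t,1,1/t)$, with $t\in[1/2,2]$. Afterwards $Q=q(1+3\varepsilon^2/2)I$ on that plane.

For a triangle, (11) changes only the block of $A$ belonging to the plane. By scaling, this block follows the two-dimensional case of Lemma 2 with $\rho=1$. Hence $\widehat R$ is a rotation of the plane through an angle $\varphi(t)$ that does not depend on $q$.

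With $\mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, we have

$$[Z_1,Z_2]=[Z_2,Z_3]=-[Z_1,Z_3]=\frac{\sqrt3}{4}\mathsf J.$$

Lemma 2 gives

$$\varphi(t)=-\frac{\sqrt3\,\mu^2\varepsilon^4}{32}\big(2h(t)-h(t^2)\big)+O(\varepsilon^6).$$

Here $2h(2)-h(4)=\frac8{15}-\frac{23}{45}=\frac1{45}$, and $h(1/t)=-h(t)$. Also $\mu\ge1/2$, and the error is uniform in $L$. We can therefore fix absolute constants $\varepsilon,\varphi_0>0$ such that $\varphi$ is continuous and

$$\varphi(1/2)\ge\varphi_0,\qquad\varphi(2)\le-\varphi_0.$$

**The dataset.** Let $N=\lceil\pi/\varphi_0\rceil$. A *block* for a coordinate plane begins with at most one axis example, which equalizes the two diagonal entries of $Q$. It continues with $N$ triangles that share one parameter $t$. The block rotates its plane through $N\varphi(t)$, which takes every value in $[-\pi,\pi]$. Its labels do not depend on $t$.

By Givens elimination, every element of $SO(k)$ is a product of $D$ rotations in a fixed sequence of coordinate planes. Use $D$ blocks for this sequence. Follow them with $D$ further blocks, one for each coordinate plane. Finish with at most $k$ axis examples that make $Q$ a multiple of $I$. Then

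$$n+k\le3k+2D(3N+1)\le c_0k^2$$

for an absolute constant $c_0$. The required inputs therefore exist when $d\ge c_0k^2$.

We have obtained a continuous map $R^0:[1/2,2]^{2D}\to SO(k)$, giving the staged rotation at $\beta=0$.

**Exact surjectivity.** We claim that every continuous map $\widetilde R:[1/2,2]^{2D}\to SO(k)$ that is uniformly close enough to $R^0$ is onto.

Let $\chi(\alpha_1,\dots,\alpha_D)$ be the product of rotations through the angles $\alpha_j$ in the planes of the last $D$ blocks. Its differential at zero is invertible. It is thus a chart around $I$ on $(-2\delta,2\delta)^D$, for some $0<\delta<\pi$. By continuity, there is a closed interval $\mathcal I\subset[1/2,2]$ that $N\varphi$ maps into $[-\delta,\delta]$, with the values $\delta$ and $-\delta$ at its two endpoints.

Given $R_*\in SO(k)$, fix the first $D$ parameters so that their blocks produce $R_*$. For the remaining parameters $t\in\mathcal I^D$,

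$$\chi^{-1}\big(R^0(t)R_*^{-1}\big)=\big(N\varphi(t_1),\dots,N\varphi(t_D)\big).$$

If $\widetilde R$ is close enough to $R^0$, then $\chi^{-1}(\widetilde R(t)R_*^{-1})$ is defined and differs from this vector by less than $\delta$ in each coordinate. The required closeness does not depend on $R_*$, because right multiplication by $R_*^{-1}$ is an isometry.

The $j$-th coordinate of this map has opposite signs on the two $j$-th faces of $\mathcal I^D$. The Poincaré–Miranda theorem states that a continuous map from a box to $\mathbb R^D$ with this property has a zero. At that zero, $\widetilde R(t)=R_*$, which proves the claim.

Choose $\beta>0$ so that the staged rotation is within half the required distance of $R^0$. Then apply Lemma 3 on $\mathcal M_B$, choosing the group multipliers so that ordinary GF is within the other half. The GF rotation is continuous in the block parameters by Lemma 1. By the claim, it takes every value in $SO(k)$.

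**Isotropic initialization.** Return to the original scale, and suppose that $\Theta_0\Theta_0^T$ is a multiple of $I$. Then $BB^T=bI$ and $\Theta_0=b^{m/2}B$ for some $b>0$. By construction, $YY^T=qI$ for some $q>0$. At every limit,

$$S=BB^T+A^{-1}YY^TA^{-T}=bI+qS^{-m}.$$

The equation $s=b+qs^{-m}$ has a unique positive solution, and this solution exceeds $b$. Hence $S=sI$ for all weights, and

$$\Theta(\infty)=YX^T+AB=YX^T+(s/b)^{m/2}R\,\Theta_0.$$

This is (5), with $\kappa=(s/b)^{m/2}>1$. ∎
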